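\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\NA}{NA}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\begin{document}

\title[Nonexistence of BAPs without $c_0$]{Nonexistence of best approximation pairs in Banach spaces without $c_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A best approximation pair (BAP) relative to two subsets of a Banach space consists of two points, one in each subset, at the least possible distance. In a nonreflexive space some closed convex sets have no BAP. We study two much stronger failures. In the first, no subspace of finite codimension at least two is proximinal. In the second, no nontrivial finite intersection of homothetic copies of a certain strictly convex body has a BAP with any set disjoint from it. The published constructions in this direction, including Read's solution of Singer's problem, rely on a copy of $c_0$. We show that $c_0$ is not needed. For each $p\in[1,\infty)$ we construct a hereditarily $\ell_p$ space in which both failures occur and whose norm-attaining functionals span a meager subspace of the dual. The space has the Schur property if $p=1$ and a separable dual if $p>1$. We also prove that $L_1[0,1]$, and every separable space containing it, can be renormed so that the first failure occurs and the norm-attaining functionals contain no two-dimensional subspace.
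\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $A$ and $B$ be nonempty subsets of a real Banach space $X$. A \emph{best approximation pair} (BAP) relative to $(A,B)$ is a pair $(a,b)\in A\times B$ such that
\[
\|a-b\|=\inf\{\|x-y\|\,|\,x\in A,\ y\in B\}.
\]
The Hilbert space theory of such pairs goes back to Cheney and Goldstein \cite{CG}. General normed spaces were recently examined by Reem and Censor \cite{RC}, and two classes of sets from their work concern us here. The first consists of affine subspaces of finite codimension and, more generally, polyhedra \cite[Theorem 5.1(xxiii),(xxv)]{RC}. The second consists of finite intersections of strictly convex sets. Two disjoint sets of the second class have at most one BAP in any normed space \cite[Theorem 4.2]{RC}. They have exactly one if they are also closed and bounded and the space is reflexive \cite[Theorem 5.1(xv)]{RC}.

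Without reflexivity, existence fails for some closed convex sets \cite[Remark 5.2(ii)]{RC}. It is much harder to make it fail throughout a class of sets. For instance, the Bishop--Phelps theorem says that the set $\NA(X)$ of norm-attaining functionals is dense in $X^*$, and so every Banach space has many proximinal hyperplanes.

For the first class, the relevant question is Singer's \cite[Problem 2.1]{Singer}: does every infinite-dimensional Banach space have a proximinal subspace of codimension two? Read \cite{Read} answered it negatively by renorming $c_0$. Rmoutil \cite{Rmoutil} showed that in Read's space $\NA(X)$ contains no two-dimensional subspace, which solved a problem of Godefroy \cite{Godefroy}. The most general result of which we are aware is due to Kadets, L\'opez, Mart\'in and Werner \cite{KLMW}. They found such norms on every space which contains $c_0$ and has a countable norming set of functionals.

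For the second class, the prototype is due to Edelstein and Thompson \cite{ET}: $c_0$ contains a bounded convex body in which no outside point has a nearest point. See \cite{BJM,Cobzas} for later developments. The support functionals of a finite intersection are sums of support functionals of its members, so here the relevant object is the linear span of $\NA(X)$. This span equals $X^*$ when $X$ has the Radon--Nikod\'ym property (see \cite{BG}). It can be a proper subspace when $X$ contains $c_0$, and the method of \cite{KLMW} starts from this fact.

\subsection{Contributions and motivation}
There is reason to suspect that $c_0$ is the cause of these phenomena. Theorems of Elton \cite{Elton} and Fonf \cite{Fonf} produce a copy of $c_0$ from several kinds of smallness of the set of support functionals. In the same spirit, if $X$ does not contain $c_0$, then every functional is generated by the support functionals at a \emph{compact} subset of the unit sphere (Proposition \ref{prop:compact} below). One might hope to pass from compact sets to finite ones, and thereby to obtain existence theorems in all spaces without $c_0$. Our two main results show that this hope fails for both classes of sets.

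The first is Theorem \ref{thm:main}. For each $p\in[1,\infty)$ it provides a space $X$ in which every infinite-dimensional closed subspace contains $\ell_p$, and yet $\spn\NA(X)$ is meager in $X^*$. This space has no proximinal subspace of finite codimension at least two. It also contains a strictly convex body, as close to the unit ball as we wish, with the following property: a finite intersection of its homothetic copies, unless it is a single point, has no BAP with any disjoint set. For $p=1$ the space has the Schur property. For $p=2$ it is saturated with Hilbert spaces and has a separable dual.

The second is Theorem \ref{thm:L1}. It shows that Singer's question has a negative answer, after renorming, in $L_1:=L_1[0,1]$ and in every separable space containing $L_1$. Its conclusion is stronger than non-proximinality: for a given polyhedron $A$, the vector $b-a$ can point in only countably many directions as $(a,b)$ ranges over the BAPs relative to $A$ and arbitrary disjoint sets. This theorem cannot be obtained from the criterion of \cite{KLMW}, because the norm-attaining functionals of any equivalent norm on $L_1$ span the dual (Proposition \ref{prop:span}). The method also gives a short and explicit counterexample to Singer's problem, namely $L_1$ with the norm
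\begin{equation}\label{eq:explicit}
x\mapsto\int_0^1|x(t)|\,dt+\Bigg(\sum_{n=1}^\infty 4^{-n}\Big(\int_0^1t^nx(t)\,dt\Big)^2\Bigg)^{1/2}.
\end{equation}

\subsection{Paper layout}
Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:aux} states four lemmata, which are proved in the Appendix. The two main theorems are proved in Sections \ref{sec:intersections} and \ref{sec:L1}. Section \ref{sec:examples} treats the norm \eqref{eq:explicit} and the limits of the results.

\section{Preliminaries}\label{sec:prelim}
All spaces are real Banach spaces. The closed unit ball and the unit sphere of $X$ are $B_X$ and $S_X$. For $x\neq0$ we put
\[
J(x):=\{f\in S_{X^*}\,|\,f(x)=\|x\|\}.
\]
This is the subdifferential of the norm at $x$, and $\NA(X)$ consists of the scalar multiples of the elements of these sets. Finite sets are regarded as countable.

A \emph{body} is a bounded, closed and convex set with nonempty interior. It is \emph{strictly convex} if its interior contains the open segment between any two of its distinct points. A \emph{homothet} of $C$ is a set $x+rC$ with $x\in X$ and $r>0$. A \emph{polyhedron} is a nonempty intersection of finitely many closed halfspaces. A set is \emph{proximinal} if every point of $X$ has a nearest point in it. The space $X$ is \emph{hereditarily $\ell_p$} if each of its infinite-dimensional closed subspaces contains an isomorphic copy of $\ell_p$. It has the \emph{Schur property} if its weakly convergent sequences converge in norm.

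\begin{defin}
The norm of $X$ is called \emph{scarce} if for every finite-dimensional subspace $E$ of $X^*$ the set
\[
\Gamma(E):=\{x\in S_X\,|\,J(x)\cap E\neq\emptyset\}
\]
is countable.
\end{defin}

We use the sum and chain rules of convex analysis \cite{Zalinescu} and the basic theory of Schauder bases \cite{AK}. We also need three classical facts.
\begin{enumerate}[(F1)]
\item If $Y$ embeds isomorphically in $X$, then the embedding is isometric for some equivalent norm on $X$.
\item (Sierpi\'nski \cite{Sierpinski}) A compact connected metric space has no countable partition into two or more nonempty closed sets.
\item (Bessaga--Pe\l czy\'nski, see \cite{AK}) If $X$ does not contain $c_0$ and all the finite sums $\sum_{i\le n}\pm d_i$ lie in a bounded set, then $\sum_i d_i$ converges unconditionally.
\end{enumerate}

\section{Auxiliary results}\label{sec:aux}
The proofs of the lemmata in this section are given in the Appendix. The first two relate BAPs to support functionals and are standard.

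\begin{lem}\label{lem:BAP}
Let $(a,b)$ be a BAP relative to two disjoint sets $A$ and $B$, where $A$ is convex. Then some $f\in J(b-a)$ attains its supremum over $A$ at $a$. If $B$ is convex too, then $f$ can be chosen so that $-f$ also attains its supremum over $B$ at $b$.
\end{lem}

\begin{lem}\label{lem:sum}
Let $C$ be a strictly convex body, and let $A$ be a finite intersection of homothets of $C$ which has more than one point. Then every functional which attains its supremum over $A$ is a finite sum of functionals which attain their suprema over $C$.
\end{lem}

\begin{lem}\label{lem:scarce}
Suppose that the norm of $X$ is scarce. Then:
\begin{enumerate}[(i)]
\item $B_X$ is strictly convex, and $\NA(X)$ contains no two-dimensional subspace.
\item For every polyhedron $A$ there is a countable subset of $S_X$ which contains $(b-a)/\|b-a\|$ whenever $(a,b)$ is a BAP relative to $A$ and a set disjoint from $A$.
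\item If $M$ is a closed subspace of finite codimension at least two, then the set of points which have a nearest point in $M$ is meager. In particular, $M$ is not proximinal.
\end{enumerate}
\end{lem}

The last lemma produces scarce norms. Formula \eqref{eq:Read} is the one used in \cite{Read,KLMW}. The new ingredient is Condition (R2), which asks for control over only some finite sets of norm-attaining functionals.

\begin{lem}\label{lem:renorm}
Let $(v_n)_{n\in\N}$ be a sequence in $X^*$ with $\sum_n\|v_n\|<\infty$, and put $V\alpha:=\sum_n\alpha_nv_n$ for $\alpha\in\ell_\infty$. Suppose that:
\begin{enumerate}[(R1)]
\item if $F\subset X$ is finite and $\varphi\in X^*$ has no zero in $F$, then $\sign v_n=\sign\varphi$ on $F$ for some $n$;
\item for every uncountable indexed family $(s_\gamma)$ in $\NA(X)$ and every $m\in\N$, there are distinct indices $\gamma_1,\dots,\gamma_m$ such that $V\alpha\in\spn\{s_{\gamma_1},\dots,s_{\gamma_m}\}$ only for $\alpha=0$.
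\end{enumerate}
Then the equivalent norm
\begin{equation}\label{eq:Read}
|x|:=\|x\|+\sum_{n=1}^\infty|v_n(x)|
\end{equation}
is scarce, and its norm-attaining functionals belong to $\NA(X,\|\cdot\|)+V(\ell_\infty)$.
\end{lem}

\section{Finite intersections of strictly convex bodies}\label{sec:intersections}

\begin{thm}\label{thm:main}
For every $p\in[1,\infty)$ there are a Banach space $(X,|\cdot|)$ with a Schauder basis and a nonzero compact operator $R:X\to X$ with the following properties.
\begin{enumerate}[(i)]
\item Every normalized block sequence has a subsequence equivalent to the unit vector basis of $\ell_p$. Consequently, $X$ is hereditarily $\ell_p$ and does not contain $c_0$. It has the Schur property if $p=1$ and a separable dual if $p>1$.
\item The linear span of $\NA(X)$ is meager in $X^*$.
\item The norm is scarce, so all the conclusions of Lemma \ref{lem:scarce} hold.
\item If $0<\lambda<1/\|R\|$, then $C:=\{x\in X\,|\,|x+\lambda Rx|\le1\}$ is a symmetric strictly convex body. Let $A$ be a finite intersection of homothets of $C$ which has more than one point, and let $B$ be any nonempty set disjoint from $A$. Then there is no BAP relative to $(A,B)$.
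\item If the set $B$ in (iv) is a finite intersection of closed $|\cdot|$-balls and has more than one point, then there is no BAP relative to $(A,B)$ in any equivalent norm.
\end{enumerate}
\end{thm}

The space $X$ is a direct sum of spaces $X_k$, $k\in\N$. In $X_k$, any $k$ points of the unit sphere are midpoints of parallel segments which lie on the sphere. We construct $X_k$ first. Fix $p$, its conjugate exponent $q\in(1,\infty]$, and $k$.

Let $c_{00}$ be the space of finitely supported sequences, with unit vectors $e_j$ and coordinate functionals $e_j^*$. For an interval $I\subseteq\N$, let $P_I$ be the coordinate projection onto $I$. For nonzero finitely supported vectors or functionals, $g<g'$ means that $\max\supp g<\min\supp g'$.

A \emph{label} is a $k$-tuple of vectors in $c_{00}$ with rational coordinates. Attach to each $j\in\N$ a label $(y_j^1,\dots,y_j^k)$ whose entries are supported in $\{1,\dots,j-1\}$, in such a way that every label is used infinitely often. The set of all $j$ which carry a given label is called a \emph{class}. The classes are infinite and pairwise disjoint, and there are countably many of them.

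We define vectors $w_n^1,\dots,w_n^k$ and sets $W_n\subset\spn\{e_1^*,\dots,e_n^*\}$ by induction, starting from $W_0:=\{0\}$. Given $W_{n-1}$, put $w_n^i:=0$ if $y_n^i=0$, and otherwise put
\[
w_n^i:=y_n^i\big/\sup\{g(y_n^i)\,|\,g\in W_{n-1}\}.
\]
For $m\in\N$, call a set $F\subseteq\{1,\dots,n\}$ \emph{$m$-coherent} if
\[
\sum_{l=1}^m|w_j^i(l)-w_{j'}^i(l)|\le\frac1m\qquad\text{for all }j,j'\in F\text{ and }i\le k.
\]
Call a sequence $g_1<\dots<g_d$ of functionals supported in $\{1,\dots,n\}$ \emph{admissible} if:
\begin{enumerate}[({A}1)]
\item for every $r<d$, the set $\bigcup_{s>r}\supp g_s$ is $(\max\supp g_r)$-coherent;
\item $\sum_{r=1}^d|g_r(P_Iw_j^i)|\le4$ for all $j\in\bigcup_r\supp g_r$, all $i\le k$ and all intervals $I$.
\end{enumerate}
Let $W_n$ be the smallest convex symmetric set which contains $e_1^*,\dots,e_n^*$ and contains
\begin{equation}\label{eq:operation}
\frac18\sum_{r=1}^dc_rg_r
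\end{equation}
whenever $(g_r)_{r\le d}$ is an admissible sequence in $W_n$ and $\|(c_r)\|_q\le1$.

Coherence and admissibility do not depend on $n$. Hence the sets $W_n$ increase, and we denote their union by $W$. By minimality, all coordinates of all elements of $W$ lie in $[-1,1]$. Let $X_k$ be the completion of $c_{00}$ under the norm $\|x\|:=\sup_{g\in W}g(x)$.

A subset of an $m$-coherent set is $m'$-coherent for every $m'\le m$. Therefore, if $(g_r)$ is admissible, then so are its subsequences, and so is the sequence of the nonzero $g_rP_I$ for any interval $I$. Let $I\subseteq\{1,\dots,m\}$ with $m\le n$. The set $\{g\in W_n\,|\,gP_I\in W_m\}$ then has all the closure properties which define $W_n$, and so it equals $W_n$. It follows that $\|P_I\|\le1$ for all intervals $I$, that $(e_j)$ is a normalized Schauder basis, and that $w_j^i=y_j^i/\|y_j^i\|$ whenever $y_j^i\ne0$.

We call the functionals $\pm e_j^*$ and the functionals \eqref{eq:operation} \emph{generators}. Their convex hull is $W$, again by minimality. Thus
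\begin{equation}\label{eq:norm}
\|x\|=\max\Big\{\|x\|_\infty,\ \frac18\sup\Big(\sum_r|g_r(x)|^p\Big)^{1/p}\Big\},
\end{equation}
where the supremum is over the admissible sequences in $W$.

\begin{prop}\label{prop:flat}
For any $f_1,\dots,f_k\in\NA(X_k)$ there is a class $N$ such that $f_i(e_j)=0$ for all $i\le k$ and all $j\in N$.
\end{prop}

\begin{proof}
Choose unit vectors $z_i$ with $f_i(z_i)=\|f_i\|$. Choose a label with nonzero entries whose normalizations $w^1,\dots,w^k$ satisfy $\|z_i-w^i\|\le1/4$, and let $N$ be its class. Fix $j\in N$ and $i\le k$, and let $t$ be a generator.

If $t(e_j)=0$, then $|t(z_i\pm e_j/4)|\le1$. Suppose that $t(e_j)\neq0$. If $t=\pm e_j^*$, then $t(w^i)=0$, since $w^i=w_j^i$ is supported below $j$. If $t$ has the form \eqref{eq:operation}, then (A2) applies to $j$ and gives $|t(w^i)|\le1/2$. In both cases
\[
|t(z_i\pm e_j/4)|\le\tfrac12+\tfrac14+\tfrac14=1 .
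\]
Hence $\|z_i\pm e_j/4\|\le1$. Since $f_i$ attains its supremum over the unit ball at $z_i$, we obtain $f_i(e_j)=0$.
\end{proof}

Condition (A2) was all that we needed above. Condition (A1) is what allows us to find enough sequences which satisfy (A2).

\begin{prop}\label{prop:lp}
The space $X_k$ has the following properties.
\begin{enumerate}[(i)]
\item If $x_1<\dots<x_m$, then $\|\sum_lx_l\|\le3(\sum_l\|x_l\|^p)^{1/p}$.
\item Every normalized block sequence has a subsequence $(u'_r)$ which satisfies $\|\sum_ra_ru'_r\|\ge\|a\|_p/32$ for all $a\in c_{00}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Fix $n$, and let $\kappa<\infty$ be the best constant in this inequality for vectors supported in $\{1,\dots,n\}$. Take such vectors $x_1<\dots<x_m$, and put $x:=\sum_lx_l$ and $\Sigma:=(\sum_l\|x_l\|^p)^{1/p}$. Let $(g_r)$ be an admissible sequence in $W$. Let $\Lambda_r$ be the set of $l$ for which $\supp x_l$ meets $\supp g_r$ and no other $\supp g_s$. Let $\Lambda$ be the set of $l$ for which $\supp x_l$ meets at least two of these supports.

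The sets $\Lambda_r$ are disjoint, and each $\supp g_r$ meets $\supp x_l$ for at most two $l\in\Lambda$. By the definition of $\kappa$ and by \eqref{eq:norm},
\begin{align*}
\Big(\sum_r|g_r(x)|^p\Big)^{1/p}
&\le\Big(\sum_r\Big\|\sum_{l\in\Lambda_r}x_l\Big\|^p\Big)^{1/p}
+2\Big(\sum_{l\in\Lambda}\sum_r|g_r(x_l)|^p\Big)^{1/p}\\
&\le(\kappa+16)\Sigma .
\end{align*}
Also $\|x\|_\infty\le\Sigma$. Thus $\kappa\le(\kappa+16)/8$, and so $\kappa<3$.

(ii) We first prove the following claim. Let $u\in c_{00}$ be a unit vector, and let $m:=\min\supp u$ and $M:=\max\supp u$. Then some $g\in W$ with $g(u)\ge1/2$ has an $m$-coherent support contained in $[m,M]$.

If $\|u\|_\infty\ge1/2$, take a suitable $\pm e_j^*$. Otherwise \eqref{eq:norm} gives an admissible sequence in $W$ with $\frac18(\sum_r|g_r(u)|^p)^{1/p}>3/4$. After restricting it, we may assume that it is supported in $[m,M]$. Deleting $g_1$ lowers the left-hand side by at most $1/8$. By (A1), the union of the remaining supports is $m$-coherent. So $g:=\frac18\sum_{r\ge2}c_rg_r$ proves the claim for a suitable $(c_r)$.

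Now let $(u_n)$ be a normalized block sequence, and let $m_n$, $M_n$ and $g_n$ be given by the claim. Pick $j_n\in\supp g_n$. All coordinates of the vectors $w_j^i$ lie in $[-1,1]$. After passing to a subsequence we may therefore assume that, for each $i\le k$, the vectors $w_{j_n}^i$ converge coordinatewise to a bounded sequence $\xi^i$. Since $\supp g_n$ is $m_n$-coherent and $m_n\to\infty$, we have
\[
\lim_{n\to\infty}\ \max_{j\in\supp g_n}\ \sum_{l=1}^M|w_j^i(l)-\xi^i(l)|=0\qquad\text{for every }M\in\N.
\]
The numbers $g_n(\xi^i)=\lim_{s\to\infty}g_n(w_{j_s}^i)$ lie in $[-1,1]$. As $k$ is finite, we can pass to a further subsequence such that, for all $n$ and all $i\le k$,
\begin{gather}
|g_n(\xi^i)-g_{n+1}(\xi^i)|\le2^{-n},\label{eq:cancel}\\
\sum_{l=1}^{M_n}|w_j^i(l)-\xi^i(l)|\le\frac1{2M_n}\qquad\text{for all }j\in\bigcup_{s>n}\supp g_s.\label{eq:close}
\end{gather}

Put $h_r:=(g_{2r-1}-g_{2r})/2\in W$. We show that $h_1<\dots<h_d$ is admissible for every $d$. By \eqref{eq:close}, the set $\bigcup_{s>r}\supp h_s$ is $M_{2r}$-coherent, and this gives (A1).

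For (A2), let $j\in\supp h_s$, let $w:=w_j^i$, and let $I$ be an interval. Each term $|h_r(P_Iw)|$ is at most $1$. It vanishes if $r>s$, because $w$ is supported below $j$. Set aside the term $r=s$, and the at most two terms for which $I$ meets $\supp h_r$ without containing it. Every remaining nonzero term has $r<s$ and $\supp h_r\subseteq I$. If there are such terms, then by \eqref{eq:cancel} and \eqref{eq:close} their sum is at most
\[
\sum_{r<s}|h_r(\xi^i)|+\sum_{l=1}^{M_{2s-2}}|w(l)-\xi^i(l)|\le\sum_{r\ge1}4^{-r}+\frac12<1 .
\]
This proves (A2).

Finally, $h_r(u_{2r-1})\ge1/4$, and $h_r(u_{2s-1})=0$ for $s\neq r$. By \eqref{eq:norm}, the vectors $u'_r:=u_{2r-1}$ satisfy the required estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the space.} Let $X$ be the $\ell_p$-sum of the spaces $X_k$, $k\in\N$. Merge their bases into one sequence, keeping the order within each of them. The result is a Schauder basis of $X$, which from now on we denote by $(e_j)$. The classes of all the spaces $X_k$ become a countable family of pairwise disjoint infinite subsets of $\N$. For a class $N$, put
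\[
N^\perp:=\{f\in X^*\,|\,f(e_j)=0\text{ for all }j\in N\}.
\]

Part (i) is unaffected by renorming, so we prove it now. Let $(u_n)$ be a normalized block sequence. Proposition \ref{prop:lp}(i), applied in each summand, gives it an upper $\ell_p$-estimate. If for some $k$ the $X_k$-components of the $u_n$ do not tend to zero, then Proposition \ref{prop:lp}(ii) gives a lower $\ell_p$-estimate on a subsequence. Otherwise a subsequence is a small perturbation of a normalized sequence supported on disjoint sets of summands, and it is again equivalent to the basis of $\ell_p$.

By the Bessaga--Pe\l czy\'nski selection principle, $X$ is hereditarily $\ell_p$, and for $p=1$ it has no normalized weakly null sequence. For $p>1$ every normalized block sequence is weakly null, so the basis is shrinking and $X^*$ is separable.

\emph{Step 2: a first renorming.} The set
\[
D:=\Big\{(x_k)_{k\in\N}\in X\,\Big|\,\sum_k\big(\max\{\|x_k\|-2^{-k},0\}\big)^p\le1\Big\}
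\]
is closed, convex and symmetric, and it lies between $B_X$ and $2B_X$. Let $\|\cdot\|_D$ be the norm whose unit ball is $D$, and put $S:=\spn\NA(X,\|\cdot\|_D)$.

Suppose that $f$ attains its supremum over $D$ at $x$. We stay in $D$ if we replace $x_k$ by any vector of $X_k$ of norm at most $\max\{\|x_k\|,2^{-k}\}$. Hence $f|_{X_k}\in\NA(X_k)$ for every $k$. An element of $S$ is a linear combination of $k$ such functionals for some $k$. Applying Proposition \ref{prop:flat} with this $k$, we obtain
\begin{equation}\label{eq:S}
S\subseteq\bigcup_{N\text{ a class}}N^\perp .
\end{equation}

\emph{Step 3: a second renorming.} Split every class into infinitely many infinite pieces. Let $T_n$ be the union of the $n$-th pieces, with the numbers $1,\dots,n$ removed. The sets $T_n$ are pairwise disjoint, and each of them meets each class in an infinite set.

Consider the finitely supported functionals $a$ with rational coordinates and $\sum_j|a(e_j)|\le1$. Choose a sequence $(a_n)$ of them such that $\supp a_n\subseteq[1,n/2]$ and each such $a$ occurs for infinitely many even $n$. Put
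\[
v_n:=2^{-n}\Big(a_n+\sum_{j\in T_n}2^{-j}e_j^*\Big),\qquad V\alpha:=\sum_n\alpha_nv_n\quad(\alpha\in\ell_\infty).
\]
Then $\sum_n\|v_n\|<\infty$. We claim that
\begin{equation}\label{eq:indep}
\text{if }V\alpha\in N^\perp\text{ for some class }N,\text{ then }\alpha=0 .
\end{equation}
Indeed, fix $n$. For $j\in N\cap T_n$ we have
\[
0=(V\alpha)(e_j)=2^{-n-j}\alpha_n+\sum_{m\ge2j}2^{-m}\alpha_ma_m(e_j).
\]
Hence $|\alpha_n|\le2^{n+1-j}\|\alpha\|_\infty$. Since $j$ can be arbitrarily large, $\alpha_n=0$.

We apply Lemma \ref{lem:renorm} to $(X,\|\cdot\|_D)$ and the sequence $(v_{2n})$. Condition (R2) follows from \eqref{eq:S} and \eqref{eq:indep}. For (R1), suppose that $\varphi$ has no zero in the finite set $F$. By truncating $\varphi$, approximating its coordinates by rationals and scaling, we obtain one of the above functionals $a$ with the same signs on $F$. Along the even $n$ with $a_n=a$ we have $2^nv_n\to a$, and (R1) follows. Thus
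\[
|x|:=\|x\|_D+\sum_{n=1}^\infty|v_{2n}(x)|
\]
is a scarce norm, which is Part (iii). Moreover,
\begin{equation}\label{eq:Sprime}
S':=\spn\NA(X,|\cdot|)\subseteq S+V_0,
\end{equation}
where $V_0$ consists of the $V\alpha$ with $\alpha$ supported on the even numbers.

\emph{Step 4: the remaining assertions.} The space $V_0$ is a countable union of compact sets, since $\sum_n\|v_n\|<\infty$. Hence each subspace $N^\perp+V_0$ is a countable union of closed sets. By \eqref{eq:indep} it does not contain $v_1$, so it has empty interior and is meager. Part (ii) now follows from \eqref{eq:S} and \eqref{eq:Sprime}.

Define $Rx:=\sum_jv_{2j-1}(x)e_j$. This operator is compact and nonzero, and $R^*g=\sum_jg(e_j)v_{2j-1}$. Suppose that $R^*g\in S'$. By \eqref{eq:Sprime}, we have $V\alpha\in S$ for some $\alpha\in\ell_\infty$ with $\alpha_{2j-1}=g(e_j)$ for all $j$. Then $g=0$ by \eqref{eq:S} and \eqref{eq:indep}. Therefore
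\begin{equation}\label{eq:disjoint}
S'\cap(\mathrm{Id}+\lambda R^*)S'=\{0\}\qquad\text{for all }\lambda\neq0 .
\end{equation}

Let $\lambda$, $C$, $A$ and $B$ be as in (iv). The set $C$ is the image of the strictly convex unit ball of $|\cdot|$ under the isomorphism $(\mathrm{Id}+\lambda R)^{-1}$. So $C$ is a symmetric strictly convex body, and the functionals which attain their suprema over it form the set $(\mathrm{Id}+\lambda R^*)\NA(X,|\cdot|)$. By Lemma \ref{lem:sum}, every functional which attains its supremum over $A$ lies in $(\mathrm{Id}+\lambda R^*)S'$.

If a BAP existed, then Lemma \ref{lem:BAP} would give such a functional $f\neq0$ which also lies in $\NA(X,|\cdot|)\subseteq S'$. This contradicts \eqref{eq:disjoint} and proves (iv). In the setting of (v), Lemma \ref{lem:BAP} would give such a functional $f\ne0$ for which $-f$ attains its supremum over $B$. Then $f\in S'$ by Lemma \ref{lem:sum}, and we reach the same contradiction.
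\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The passage to a direct sum cannot be avoided by allowing labels of all finite lengths. With such labels, the proof of Proposition \ref{prop:flat} would let us choose $j_1<j_2<\dots$ inductively so that $\|e_1\pm e_{j_1}/4\pm\dots\pm e_{j_n}/4\|=1$ for all signs. This would produce a copy of $c_0$.
\item Implicit norms such as \eqref{eq:norm} originate in the Figiel--Johnson description of Tsirelson's space \cite{FJ}. The use of coding to destroy unconditionality goes back to Maurey and Rosenthal \cite{MR}, and norming sets which are saturated only subject to constraints appear, for example, in \cite{AM}.
\item Step 3 is a variant of the operator-range construction in \cite{KLMW}. Taking $C$ to be a linear image of the ball follows \cite{ET}.
\end{enumerate}
\end{remark}

\section{Affine subspaces and polyhedra in spaces containing $L_1$}\label{sec:L1}
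A norm-attaining functional on $L_1$ is constant on a set of positive measure. Two such sets may be disjoint, and so this restricts nothing about sums of functionals. Among uncountably many such sets, however, arbitrarily large finite subfamilies overlap. This is all that Condition (R2) requires.

\begin{thm}\label{thm:L1}
Let $X$ be a separable Banach space which contains an isomorphic copy of $L_1$. Then $X$ has an equivalent scarce norm. For this norm, no closed subspace of finite codimension at least two is proximinal, and $\NA(X)$ contains no two-dimensional subspace.
\end{thm}

\begin{proof}
By (F1) we may assume that $L_1\subseteq X$ isometrically. For $f\in X^*$, let $\tilde f\in L_\infty[0,1]$ represent the restriction of $f$ to $L_1$. Let $D$ be the closure of $B_{L_1}+\frac15B_X$, and let $\|\cdot\|_D$ be the equivalent norm whose unit ball is $D$.

\emph{Step 1.} We show that if $f\in\NA(X,\|\cdot\|_D)$, then $\tilde f$ is constant on a set of positive measure. Suppose that it is not. Then $|\tilde f|<\|\tilde f\|_\infty$ almost everywhere. Let $f$ attain its supremum over $D$ at $\lim_n(y_n+x_n)$, where $y_n\in B_{L_1}$ and $\|x_n\|\le1/5$. This supremum equals $\|\tilde f\|_\infty+\|f\|/5$, and so $\int\tilde fy_n\to\|\tilde f\|_\infty$. Consequently
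\[
\|y_n\|\to1\qquad\text{and}\qquad\int\big(\|\tilde f\|_\infty-|\tilde f|\big)|y_n|\to0 .
\]
Thus $y_n\to0$ in measure, and Fatou's lemma gives $\|y_m\|\le\liminf_n\|y_m-y_n\|$ for every $m$. But $\limsup_{m,n}\|y_m-y_n\|\le2/5$, because $(y_n+x_n)$ converges. This contradicts $\|y_m\|\to1$.

\emph{Step 2.} We now choose the functionals $v_n$. The functionals $a\in X^*$ for which $\tilde a$ is a polynomial form a linear subspace. It contains the annihilator of $L_1$ and an extension of every polynomial. Hence it separates the points of $X$ and is weak-star dense in $X^*$. Since bounded subsets of $X^*$ are weak-star separable, this subspace has a countable weak-star dense subset. List that subset as $(a_n)$, with every element repeated infinitely often.

Let $b_n\in X^*$ be a norm-preserving extension of the function $t\mapsto1/(n+1-t)$, so that $\|b_n\|=1/n$. Choose $c_n>0$ with
\[
c_n\Big(1+\|a_n\|+\max_{z\in\mathbb{C},\,|z|\le n}|\tilde a_n(z)|\Big)\le2^{-n},
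\]
and put $v_n:=c_n(a_n+b_n)$. Then $\sum_n\|v_n\|<\infty$. Condition (R1) holds because the $a_n$ are weak-star dense, each of them recurs, and $b_n\to0$.

For $\alpha\in\ell_\infty$, the restriction of $V\alpha$ to $L_1$ is represented on $[0,1]$ by
\[
\sum_n\alpha_nc_n\Big(\tilde a_n(z)+\frac1{n+1-z}\Big).
\]
This function is meromorphic on $\mathbb{C}$, and its residue at $n+1$ is $-\alpha_nc_n$. If it is constant on a subset of $[0,1]$ of positive measure, then it is constant everywhere, and so $\alpha=0$.

\emph{Step 3.} It remains to verify (R2). Let $(s_\gamma)$ be an uncountable family in $\NA(X,\|\cdot\|_D)$, and let $m\in\N$. By Step 1, each $\tilde s_\gamma$ is constant on a set $G_\gamma$ of positive measure. For some $r\in\N$, infinitely many of these sets have measure greater than $1/r$. The sum of the indicator functions of $mr$ of them has integral greater than $m$. Hence some intersection $G:=G_{\gamma_1}\cap\dots\cap G_{\gamma_m}$, with distinct indices, has positive measure.

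For every $s\in\spn\{s_{\gamma_1},\dots,s_{\gamma_m}\}$, the function $\tilde s$ is constant on $G$. By Step 2, $V\alpha$ belongs to this span only if $\alpha=0$. The theorem now follows from Lemmata \ref{lem:renorm} and \ref{lem:scarce}.
\end{proof}

\section{An illustrative example and limitations}\label{sec:examples}

\begin{example}
Equip $L_1$ with the norm \eqref{eq:explicit}. It has the form $\|x\|_1+\|Tx\|_2$, where $T:L_1\to\ell_2$ is the injective operator $Tx:=(2^{-n}\int_0^1t^nx(t)\,dt)_{n\ge1}$. If $f\in J(x)$ and $u:=Tx/\|Tx\|_2$, then the sum rule gives
\[
f(t)=1+\sum_{n\ge1}2^{-n}u(n)t^n\qquad\text{almost everywhere on }\{x>0\}.
\]

Suppose that $\Gamma(E)$ is uncountable for some two-dimensional $E$. Since $\Gamma(E)$ is symmetric, uncountably many of its elements are positive on a set of positive measure. As in Step 3 above, three distinct elements $x_1,x_2,x_3$ are positive on a common set of positive measure. Take $f_i\in J(x_i)\cap E$ and a nontrivial relation $\sum_ic_if_i=0$. Comparing the coefficients of the resulting power series, we obtain $\sum_ic_i=0$ and $\sum_ic_iu_i=0$. So $u_1,u_2,u_3$ are three distinct collinear points on the unit sphere of $\ell_2$, which is impossible.

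Thus $\Gamma(E)$ is countable whenever $\dim E\le2$. The proof of Lemma \ref{lem:scarce}(i) uses only this, so the norm-attaining functionals contain no two-dimensional subspace. The annihilator of a proximinal subspace of finite codimension consists of norm-attaining functionals. Hence no such subspace has codimension two or more.
\end{example}

The next proposition shows that Theorem \ref{thm:main}(ii) has no counterpart in $L_1$. It also shows that the Radon--Nikod\'ym property is not necessary for $\NA(X)$ to span $X^*$ under every equivalent norm.

\begin{prop}\label{prop:span}
For every equivalent norm $|\cdot|$ on $L_1$, each $h\in L_1^*$ is a sum of two norm-attaining functionals.
\end{prop}

\begin{proof}
The function
\[
\psi(z):=\inf_{x\in L_1}\big(|x|^2-h(x)+|x-z|^2\big)
\]
is convex and continuous, and $\psi-\|\cdot\|_1$ is bounded below. By Ekeland's principle \cite{Ekeland}, there is $z\in L_1$ such that
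\begin{equation}\label{eq:Ekeland}
\psi(z')-\|z'\|_1\ge\psi(z)-\|z\|_1-\tfrac12\|z'-z\|_1\qquad\text{for all }z'\in L_1 .
\end{equation}
Let $(x_n)$ be a minimizing sequence for $\psi(z)$. By the theorem of Koml\'os \cite{Komlos}, the arithmetic means of some subsequence of a bounded sequence in $L_1$ converge almost everywhere to an element of $L_1$. Such means are still minimizing. So we may assume that $x_n\to x$ almost everywhere, that $\|x_n-x\|_1\to\delta$, and that $|x_n-z|$ converges.

Put $z':=z+x_n-x_m$, and let $m\to\infty$ and then $n\to\infty$. We have
\[
\psi(z')\le|x_n|^2-h(x_n)+|x_m-z|^2\longrightarrow\psi(z).
\]
Since $\|y\pm(x_n-x)\|_1\to\|y\|_1+\delta$ for every $y\in L_1$, we also have $\|z'\|_1\to\|z\|_1+2\delta$ and $\|z'-z\|_1\to2\delta$. Now \eqref{eq:Ekeland} gives $\delta=0$, so the infimum defining $\psi(z)$ is attained at $x$. Hence $h$ is the sum of a subgradient of $|\cdot|^2$ at $x$ and one at $x-z$, and both attain their norms.
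\end{proof}

Our last proposition shows that the failure in Theorem \ref{thm:main}(ii) depends on the sums being finite. If finite subsets of the sphere are replaced by compact ones, then $c_0$ is the only obstruction. The argument is close in spirit to \cite{Elton,Fonf}.

\begin{prop}\label{prop:compact}
A Banach space $X$ does not contain $c_0$ if and only if the following holds for every equivalent norm. For each $h\in X^*$ there is a compact set $Q\subseteq S_X$ such that $h$ is a multiple of an element of the weak-star closed absolutely convex hull of $\bigcup_{x\in Q}J(x)$.
\end{prop}

\begin{proof}
Suppose that $X$ does not contain $c_0$, and let $h\ne0$. Put $\phi(y):=\|y\|^2-h(y)$, and choose $c<0$ such that the bounded, closed and convex set $K_0:=\{\phi\le c\}$ is nonempty. Given $K_{n-1}$, let $d_n$ be half the difference of two of its points, chosen so that $\|d_n\|\ge\diam(K_{n-1})/4$. Put
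\[
K_n:=\{y\,|\,y+d_n\in K_{n-1}\text{ and }y-d_n\in K_{n-1}\}.
\]
These sets are nonempty, closed, convex and decreasing. Since $K_n+\sum_{i\le n}\pm d_i\subseteq K_0$, the series $\sum_id_i$ converges unconditionally by (F3). Hence $\bigcap_nK_n$ is a single point $y_0$, and the set $P$ of all the sums $\sum_{i=1}^\infty\pm d_i$ is compact. Moreover, $y+P\subseteq K_0$ holds exactly when $y=y_0$.

We claim that $h$ lies in the weak-star closed convex hull of the union of the sets $2\|x\|J(x)$, $x\in y_0+P$. If not, then separation gives a direction $e$ in which the directional derivative of $\phi$ is negative at every point of $y_0+P$. The open sets $\{x\,|\,\phi(x+te)<\phi(x)\}$ increase as $t\downarrow0$ and cover $y_0+P$. So $y_0+te+P\subseteq K_0$ for some $t>0$, a contradiction. Since $0\notin K_0$, we can take $Q:=\{x/\|x\|\,|\,x\in y_0+P\}$.

Conversely, suppose that $X$ contains $c_0$. By (F1) we may assume that it does so isometrically. Extend the coordinate functionals to norm-one functionals $e_n^*$ on $X$, and consider the norm whose unit ball $D$ is the closure of $B_{c_0}+\frac15B_X$. If $Q\subseteq D$ is compact, then $|e_n^*|\le1/4$ on $Q$ for all large $n$.

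Fix such an $n$, and write $z\in Q$ as $\lim_m(y_m+x_m)$ with $y_m\in B_{c_0}$ and $\|x_m\|\le1/5$. Then $|e_n^*(y_m)|\le1/2$ for large $m$, and so $z\pm e_n/2\in D$. Thus every functional which supports $D$ at a point of $Q$ vanishes at $e_n$. The condition therefore fails for $h:=\sum_n2^{-n}e_n^*$.
\end{proof}

\begin{remark}
The results above do not characterize the spaces which admit a norm with either of the two pathologies. In particular, we do not know the answers to the following questions.
\begin{enumerate}[(i)]
\item Does $\NA(X)$ span $X^*$ whenever $X$ has finite cotype?
\item Does every separable space without the Radon--Nikod\'ym property have an equivalent scarce norm?
\end{enumerate}
\end{remark}

\section*{Appendix}
Here we prove the lemmata of Section \ref{sec:aux}.

\begin{proof}[Proof of Lemma \ref{lem:BAP}]
If $B$ is not convex, replace it by $\{b\}$. The convex set $B-A$ is disjoint from the open ball of radius $\|b-a\|>0$ about the origin. Hence some $f\in S_{X^*}$ satisfies $f\ge\|b-a\|$ on $B-A$. Equality must hold at $b-a$, and all the assertions follow.
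\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
The midpoint of two distinct points of $A$ is an interior point of each of the homothets. By the sum rule for their indicator functions, the normal cone of $A$ at any of its points is the sum of the normal cones of the homothets at that point. Finally, a functional attains its supremum over a homothet of $C$ if and only if it does so over $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scarce}]
(i) A nondegenerate segment in $S_X$ would be contained in $\Gamma(\R f)$, where $f$ supports $B_X$ at the midpoint of the segment. So there is no such segment. Hence $B_X$ is strictly convex, and the sets $J(x)$, $x\in S_X$, are pairwise disjoint.

Suppose that $E\subseteq\NA(X)$ and $\dim E=2$. Then the nonempty closed sets $J(x)\cap E$, $x\in\Gamma(E)$, form a countable partition of the unit circle of $E$. There are at least two of them, since $\Gamma(E)$ is symmetric. This contradicts (F2).

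(ii) Let $E$ be spanned by the finitely many functionals which define $A$. The functional $f\in J(b-a)$ given by Lemma \ref{lem:BAP} is bounded above on $A$. It therefore vanishes on the common kernel of these functionals, and so $f\in E$. Hence $(b-a)/\|b-a\|\in\Gamma(E)$.

(iii) The subspace $M$ is a polyhedron. By (ii), the points which have a nearest point in $M$ lie in countably many subspaces of the form $M+\R x$. Each of these is closed and proper.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:renorm}]
By the sum and chain rules (see also \cite[Lemma 2.1]{KLMW}), every subgradient of $|\cdot|$ at a point $x\neq0$ has the form $s+V\sigma$. Here $s\in\NA(X,\|\cdot\|)$, $\|\sigma\|_\infty\le1$, and $\sigma(n)=\sign v_n(x)$ whenever $v_n(x)\ne0$. This proves the last assertion.

Suppose that, for the norm $|\cdot|$, the set $\Gamma(E)$ is uncountable for some finite-dimensional $E$. Choose uncountably many pairwise nonproportional points $x_\gamma\in\Gamma(E)$, together with subgradients $s_\gamma+V\sigma_\gamma\in E$ at these points. Apply (R2) with $m:=\dim E+1$, and denote the resulting indices by $1,\dots,m$. There is a nontrivial relation $\sum_ic_i(s_i+V\sigma_i)=0$, and (R2) gives $\sum_ic_i\sigma_i=0$. By (R1), it follows that
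\begin{equation}\label{eq:signs}
\sum_{i=1}^mc_i\sign\varphi(x_i)=0
\end{equation}
for every $\varphi\in X^*$ which vanishes at none of the points $x_i$.

Fix $i$. Since the points are pairwise nonproportional, some $\varphi_0\in X^*$ vanishes at $x_i$ and at none of the others. Choose $\varphi_1\in X^*$ with $\varphi_1(x_i)=1$. Apply \eqref{eq:signs} to $\varphi_0+\eta\varphi_1$ and to $\varphi_0-\eta\varphi_1$, where $\eta>0$ is small, and subtract. The result is $2c_i=0$. Since $i$ was arbitrary, this contradicts the nontriviality of the relation.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} {\sc Albiac, F., and Kalton, N.~J.} {\em Topics in Banach Space Theory}. Springer, New York, 2006.

\bibitem{AM} {\sc Argyros, S.~A., and Motakis, P.} A dual method of constructing hereditarily indecomposable Banach spaces. {\em Positivity 20} (2016), 625--662.

\bibitem{BG} {\sc Bandyopadhyay, P., and Godefroy, G.} Linear structures in the set of norm-attaining functionals on a Banach space. {\em J. Convex Anal. 13} (2006), 489--497.

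\bibitem{BJM} {\sc Borwein, J.~M., Jim\'enez-Sevilla, M., and Moreno, J.~P.} Antiproximinal norms in Banach spaces. {\em J. Approx. Theory 114} (2002), 57--69.

\bibitem{CG} {\sc Cheney, W., and Goldstein, A.~A.} Proximity maps for convex sets. {\em Proc. Amer. Math. Soc. 10} (1959), 448--450.

\bibitem{Cobzas} {\sc Cobza\c{s}, S.} Antiproximinal sets in Banach spaces. {\em Acta Univ. Carolin. Math. Phys. 40}, 2 (1999), 43--52.

\bibitem{ET} {\sc Edelstein, M., and Thompson, A.~C.} Some results on nearest points and support properties of convex sets in $c_0$. {\em Pacific J. Math. 40} (1972), 553--560.

\bibitem{Ekeland} {\sc Ekeland, I.} On the variational principle. {\em J. Math. Anal. Appl. 47} (1974), 324--353.

\bibitem{Elton} {\sc Elton, J.} Extremely weakly unconditionally convergent series. {\em Israel J. Math. 40} (1981), 255--258.

\bibitem{FJ} {\sc Figiel, T., and Johnson, W.~B.} A uniformly convex Banach space which contains no $\ell_p$. {\em Compositio Math. 29} (1974), 179--190.

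\bibitem{Fonf} {\sc Fonf, V.~P.} Weakly extremal properties of Banach spaces. {\em Math. Notes 45} (1989), 488--494.

\bibitem{Godefroy} {\sc Godefroy, G.} The Banach space $c_0$. {\em Extracta Math. 16} (2001), 1--25.

\bibitem{KLMW} {\sc Kadets, V., L\'opez, G., Mart\'in, M., and Werner, D.} Equivalent norms with an extremely nonlineable set of norm attaining functionals. {\em J. Inst. Math. Jussieu 19} (2020), 259--279. arXiv:1709.01756.

\bibitem{Komlos} {\sc Koml\'os, J.} A generalization of a problem of Steinhaus. {\em Acta Math. Acad. Sci. Hungar. 18} (1967), 217--229.

\bibitem{MR} {\sc Maurey, B., and Rosenthal, H.~P.} Normalized weakly null sequence with no unconditional subsequence. {\em Studia Math. 61} (1977), 77--98.

\bibitem{Read} {\sc Read, C.~J.} Banach spaces with no proximinal subspaces of codimension 2. {\em Israel J. Math. 223} (2018), 493--504.

\bibitem{RC} {\sc Reem, D., and Censor, Y.} The best approximation pair problem relative to two subsets in a normed space. arXiv:2403.18767 (version of September 7, 2026).

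\bibitem{Rmoutil} {\sc Rmoutil, M.} Norm-attaining functionals need not contain 2-dimensional subspaces. {\em J. Funct. Anal. 272} (2017), 918--928.

\bibitem{Sierpinski} {\sc Sierpi\'nski, W.} Un th\'eor\`eme sur les continus. {\em T\^ohoku Math. J. 13} (1918), 300--303.

\bibitem{Singer} {\sc Singer, I.} {\em The Theory of Best Approximation and Functional Analysis}. SIAM, Philadelphia, 1974.

\bibitem{Zalinescu} {\sc Z\u{a}linescu, C.} {\em Convex Analysis in General Vector Spaces}. World Scientific, River Edge, NJ, 2002.

\end{thebibliography}

\end{document}
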